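\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage{times}
\usepackage{enumerate}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Diag}{Diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\epsilon}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fu}{\mathfrak{u}}
\newcommand{\fL}{\mathfrak{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}
\newcommand{\done}{\hfill$\Box$}
\begin{document}

\title{Higher Order Quantum Projection Filters and Their Minimal Dimension\\ for Short Times and Small Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}
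\maketitle

\begin{abstract}
The filter in [Gao Q., Zhang G., \& Petersen I. R. (2020). An improved quantum projection filter. \emph{Automatica}, 112, 108716.] optimizes a stochastic Taylor expansion truncated at order two. This work treats every order. Given an $m$-dimensional submanifold $\mathbb{S}$ of states and an integer $k$, a filter with auxiliary variables is constructed whose mean square error, for initial states on $\mathbb{S}$ and as $t\to0$, exceeds that of the best $\mathbb{S}$-valued estimator by $O(t^{k+1})$. Near each point of an open dense subset of $\mathbb{S}$, a rank formula gives exactly the least number of scalar equations that a smooth filter needs for this. If $mk\le\omega^k$, where $\omega$ is the golden ratio, the number is $O(\sqrt{m\omega^k/k})$ in every finite Hilbert space dimension, and this is sharp in the worst case. For a fixed initial state and a system depending smoothly on a small parameter $\eps$, a mean square error $O(\eps^{2k+2})$ is obtained on every finite horizon. The dimension used is the least possible among filters that are smooth near their starting point uniformly in $\eps$.
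\end{abstract}

\textbf{Keywords.} Quantum filters; quantum projection filters; Stratonovich stochastic Taylor expansions; minimal realization; free Lie algebras.

\section{Introduction}

The conditional state of a continuously observed quantum system is propagated by a matrix valued stochastic differential equation (SDE), the quantum filter (\cite{Belavkin1992}, \cite{Bouten2007}). For $n$ levels it has about $n^2$ real components, and in a feedback loop these must be updated as fast as the measurement record arrives. One therefore wants filters with few equations, and wants to know how much accuracy a given number of equations can provide.

Projection filters confine the estimate to a submanifold $\mathbb{S}$ of dimension $m$. They were developed for classical systems in \cite{Brigo1998} and brought to quantum systems in \cite{Handel2005}. Exponential families of states are used in \cite{Gao2019}, and further developments are found in \cite{GaoDong2020}, \cite{Ramadan2023} and \cite{Amini2025}. Exact reductions of the quantum filter are studied in \cite{Grigoletto2025}. In \cite{Emerson2026}, the rank of a linearized Hankel operator bounds the dimension of exact filters from below, and its singular values serve as a local measure of memory.

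Our starting point is Theorem 4.1 of \cite{Gao2020}. It chooses the two coefficients of a projection filter by minimizing the Stratonovich--Taylor expansion of the error, truncated first at order one and then at order two. This is the quantum form of the It\^o-vector projection of \cite{Armstrong2019}. The strongest optimality result that we know is for the It\^o-jet projection (\cite{Armstrong2019}, \cite{Armstrong2018}, \cite{Brigo2022}). That filter follows the point of $\mathbb{S}$ nearest to the true state with mean square error $O(t^2)$, and minimizes the coefficient of $t^2$. In general the minimum is positive, and no coefficient is left to adjust.

In this paper we allow auxiliary variables, reach every order, and determine how many variables each order costs.
\begin{itemize}
\item For short times and initial states on $\mathbb{S}$, the nearest point can be followed with mean square error $O(t^{k+1})$ for any $k$. The filter then matches the error of the best $\mathbb{S}$-valued estimator through order $t^k$. Near any point of an open dense subset of $\mathbb{S}$, a smooth filter can do this if and only if it is allowed $m+q_k$ equations, where $q_k$ is an explicit combination of ranks (Theorem 4.1).
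\item One extra equation already improves $O(t^2)$ to $O(t^3)$ (Corollary 4.1). For $mk\le\omega^k$, the worst case value of $m+q_k$ is of order $\sqrt{m\omega^k/k}$ (Corollary 4.2). By comparison, the Taylor expansion of order $k$ contains about $\omega^k$ iterated integrals.
\item If the system depends smoothly on a small parameter $\eps$ and the initial state is fixed, then the state, or any linear function of it, can be computed with mean square error $O(\eps^{2k+2})$ on every finite horizon. We find the least dimension for this among filters that are smooth near their starting point uniformly in $\eps$ (Theorem 4.2).
\end{itemize}

The proofs draw on realization theory. The Lie rank of an infinite generating series gives the dimension of its minimal realization \cite{Fliess1983}; see \cite{Veeravalli2024} for a stochastic setting. For finitely many coefficients of a linear system, the minimal dimension is a sum of differences of Hankel ranks \cite{Kalman1971}, and approximation by rational series, which correspond to bilinear systems, is treated in \cite{Hespel1984}. Our formula for $q_k$ is a nonlinear counterpart of Kalman's. Its proof uses the product of exponentials of \cite{Wei1964} and a grading of the kind used in homogeneous approximation, as in \cite{Andreieva2022}. The idea of truncating the Lie algebra of a filter at a power of a small parameter is due to \cite{Hazewinkel1981}; see also \cite{Sussmann1982} and \cite{Blankenship1983}. Theorem 4.2 adds a further reduction of the resulting state space and a proof that the reduced dimension is minimal.

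\textbf{Notation.} We write $\ii$ for the imaginary unit and $\omega=(1+\sqrt5)/2$. The real space of Hermitian $n\times n$ matrices is $\mathbb{A}$, with Hilbert--Schmidt norm $\|\cdot\|_F$. Smooth means $C^\infty$, and dimensions of real vector spaces and modules are taken over $\mathbb{R}$. For a fixed $k$, $\cR=\mathbb{R}[z]/(z^{k+1})$ is the ring of polynomials truncated after degree $k$. Positive constants $c$ and $C$ may change from line to line.

\section{The Quantum Filter and Projection Filters with Auxiliary Variables}

We use the model and the error criterion of \cite{Gao2020}. An $n$-level system with Hamiltonian $H$ and coupling operator $L$ is observed by homodyne detection. Its unnormalized conditional state solves
\begin{equation}\label{filter}
d\bar\rho_t=D_0\bar\rho_t\,dt+D_1\bar\rho_t\circ dY_t,\qquad D_0\rho=K\rho+\rho K^\dagger,\quad D_1\rho=L\rho+\rho L^\dagger,
\end{equation}
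where $K=-\ii H-\frac12(L+L^\dagger)L$. Probabilities $\mathbb{P}$ and expectations $\E$ refer to the reference measure, under which the record $Y$ is a standard Wiener process. We put $Y^0_t=t$ and $Y^1_t=Y_t$.

Let $\mathbb{S}=\{\bar\rho_\theta:\theta\in\Theta\}$, with $\Theta\subset\mathbb{R}^m$ open, be a smooth embedded submanifold of $\mathbb{A}$ made of positive semidefinite matrices, and let $\bar\partial_i=\partial\bar\rho_\theta/\partial\theta_i$. Fix a \emph{retraction} $\pi$, that is, a smooth map from a neighbourhood of $\mathbb{S}$ in $\mathbb{A}$ to $\mathbb{S}$ which fixes every point of $\mathbb{S}$. Define $h$ by $\pi(\rho)=\bar\rho_{h(\rho)}$. Two retractions are relevant.

The first is the nearest point map $\pi_F$ of the norm $\|\cdot\|_F$, in which the objective of \cite{Gao2020} is written. The second belongs to the family
\begin{equation}\label{expfam}
\bar\rho_\theta=e^{\frac12\sum_i\theta_iA_i}\rho_0\,e^{\frac12\sum_i\theta_iA_i}
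\end{equation}
used there, with commuting $A_i\in\mathbb{A}$ and invertible Fisher matrix $R(\theta)=(\Tr(\bar\rho_\theta A_iA_j))$. It is the moment matching map $\pi_M$, defined by $\Tr(\pi_M(\rho)A_j)=\Tr(\rho A_j)$ for all $j$. Its differential on $\mathbb{S}$ is the Fisher projection from which the explicit filter of \cite{Gao2020} is built.

\textbf{Definition 2.1.} Let $O\subset\Theta$ be open. A \emph{filter of dimension $p$ on $O$} consists of smooth vector fields $F_0,F_1$ on an open set $\mathcal{X}\subset\mathbb{R}^p$ and smooth maps $\iota:O\to\mathcal{X}$ and $\phi:\mathcal{X}\to\Theta$ with $\phi(\iota(\theta))=\theta$. When (\ref{filter}) starts at $\bar\rho_\theta$, its estimate $\hat\rho_t$ is given by
\begin{equation}\label{reduced}
d\xi_t=F_0(\xi_t)\,dt+F_1(\xi_t)\circ dY_t,\qquad \xi_0=\iota(\theta),\qquad \hat\rho_t=\bar\rho_{\phi(\xi_t)}.
\end{equation}

The usual projection filters have $p=m$. A clock, if one is used, counts as one of the $p$ variables.

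Let $\tau$ be the first exit time of $(\bar\rho_t,\xi_t)$ from a small ball around its initial value. Then $\mathbb{P}(\tau\le t)=O(t^N)$ for every $N$. We freeze the filter when $\xi_t$ leaves the ball of the same radius in $\mathbb{R}^p$, so that $\hat\rho_t$ is bounded.

\textbf{Definition 2.2.} The filter has \emph{order $k$ on $O$} if, for every $\theta\in O$,
\[
\Delta_t(\theta):=\E\big[\|\hat\rho_t-\pi(\bar\rho_t)\|_F^2\,;\,t<\tau\big]=O(t^{k+1})\qquad\text{as }t\to0.
\]

For $\pi=\pi_F$ this is an optimality property of the untruncated error. Put
\[
e_t=\E\|\bar\rho_t-\hat\rho_t\|_F^2,\qquad e_t^*=\E\dist(\bar\rho_t,\mathbb{S})^2 .
\]
No $\mathbb{S}$-valued estimator, recursive or not, has an error below $e_t^*$. For $y\in\mathbb{S}$ we have
\[
\|x-y\|_F^2-\|x-\pi_Fx\|_F^2=\|y-\pi_Fx\|_F^2-2\langle x-\pi_Fx,\,y-\pi_Fx\rangle .
\]
The vector $x-\pi_Fx$ is normal to $\mathbb{S}$, so the last term is locally $O(\|x-\pi_Fx\|_F\|y-\pi_Fx\|_F^2)$. Hence, if the ball is small enough,
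\begin{equation}\label{excess}
\tfrac12\Delta_t\le e_t-e_t^*\le\tfrac32\Delta_t+O(t^N)\qquad\text{for every }N.
\end{equation}
Thus order $k$ for $\pi_F$ is equivalent to $e_t=e_t^*+O(t^{k+1})$.

\section{Stratonovich--Taylor Coefficients and the Approximation Error}

This section turns error estimates into identities between coefficients. A \emph{word} is a finite sequence $\alpha=(\alpha_1,\dots,\alpha_l)$ of letters $0$ and $1$, and words are multiplied by concatenation. The \emph{weight} $|\alpha|$ counts each $1$ once and each $0$ twice. Thus $\{\alpha:|\alpha|\le k\}$ is the index set $\Lambda_k$ of \cite{Gao2020}. The iterated integrals are $I_\emptyset=1$ and $I_{\alpha a}(t)=\int_0^tI_\alpha\circ dY^a$.

Vector fields act on functions by differentiation. We put $F_\alpha=F_{\alpha_1}\cdots F_{\alpha_l}$, and we extend every quantity indexed by words linearly to combinations of words. Let $\fL_j$ be the span of the iterated commutators of the letters that have weight $j$, the letters themselves included, and let $\ell_j=\dim\fL_j$. For $P\in\fL_j$, the operator $F_P$ is again a vector field.

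\textbf{Theorem 3.1.} Let $\xi$ solve an SDE of the form (\ref{reduced}), and let $\psi$ be a vector valued function. Suppose that $F_0,F_1,\psi$ are smooth near a closed ball centred at $\xi_0$, with exit time $\tau$. Put $\psi_\alpha=F_\alpha\psi(\xi_0)$ and $\delta(t)^2=\E[|\psi(\xi_t)|^2;\,t<\tau]$.
\begin{enumerate}[(i)]
\item If $\psi_\alpha=0$ for all $|\alpha|\le k$, then $\delta(t)^2=O(t^{k+1})$. If $j$ is the least weight of a nonzero $\psi_\alpha$, then
\[
\lim_{t\to0}t^{-j}\delta(t)^2=\E\Big|\sum_{|\alpha|=j}\psi_\alpha I_\alpha(1)\Big|^2>0 .
\]
\item For $|\alpha|\le r$ and $0<s\le1$,
\[
s^{|\alpha|/2}|\psi_\alpha|\le C\Big(\sup_{t\le s}\delta(t)+s^{(r+1)/2}\Big).
\]
Here $C$ depends only on $r$, the dimensions, the radius, and bounds on the ball for finitely many derivatives of $F_0,F_1,\psi$.
\end{enumerate}

The proof is given in the Appendix. Now let $V_a$ be the vector field $\rho\mapsto D_a\rho$ on $\mathbb{A}$, and define
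\[
c_\alpha(\theta)=V_\alpha h(\bar\rho_\theta)\in\mathbb{R}^m .
\]
In particular $c_\emptyset(\theta)=\theta$.

\textbf{Corollary 3.1.} A filter has order $k$ on $O$ if and only if
\begin{equation}\label{match}
F_\alpha\phi(\iota(\theta))=c_\alpha(\theta)\qquad\text{for all }|\alpha|\le k
\end{equation}
and all $\theta\in O$. At a point where (\ref{match}) fails, $\Delta_t(\theta)\ge ct^k$ for small $t$.

\emph{Proof.} Apply Theorem 3.1(i) to the pair $(\bar\rho_t,\xi_t)$ and to $\psi=h(\rho)-\phi(\xi)$. The map $\theta\mapsto\bar\rho_\theta$ is locally bi-Lipschitz, so $\delta(t)^2$ is comparable to $\Delta_t$. \done

\section{Design of Higher Order Quantum Projection Filters}

We first consider short times and a prescribed submanifold.

\emph{Problem 4.1:} Given $\mathbb{S}$, $\pi$ and $k\ge1$, find a filter of order $k$ with the fewest equations.

For $l\ge0$, form the vectors
\[
u_i^l(\theta)=\big(\partial c_\alpha/\partial\theta_i\big)_{|\alpha|\le l}\quad(1\le i\le m),\qquad u_P^l(\theta)=\big(c_{P\alpha}\big)_{|\alpha|\le l}.
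\]
Let $\cU_{j,l}(\theta)$ be the span of all $u_i^l$ and of the $u_P^l$ with $P\in\fL_1\cup\dots\cup\fL_j$, and let $r_{j,l}(\theta)$ be its dimension. Define
\begin{equation}\label{qk}
q_k(\theta)=\sum_{j=1}^{k-1}\big(r_{j,k-j}(\theta)-r_{j-1,k-j}(\theta)\big).
\end{equation}
The $j$th term counts the directions that first appear at weight $j$ and that can be told apart from the earlier ones within the remaining weight $k-j$.

We call $\theta$ \emph{regular} if the ranks $r_{j,k-j}$, $1\le j\le k-1$, are constant near $\theta$. These ranks are bounded, integer valued and lower semicontinuous, so the regular points form an open dense set.

\textbf{Theorem 4.1.} For all $H$, $L$, $\mathbb{S}$, $\pi$ and $k\ge1$, the following statements hold.
\begin{enumerate}[(i)]
\item A filter of order $k$ on $O$ has dimension at least $m+q_k(\theta)$ for every $\theta\in O$. For a filter on $O$ of dimension less than $m+q_k(\theta)$, there are initial points arbitrarily close to $\theta$ at which $\Delta_t\ge ct^k$ for small $t$.
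\item If $\theta_*$ is regular, there is a filter of order $k$ and dimension $m+q_k(\theta_*)$ on a neighbourhood of $\theta_*$.
\item Without any rank condition, there is a filter of order $k$ and dimension $m+\ell_1+\dots+\ell_{k-1}$ on all of $\Theta$.
\end{enumerate}
For $\pi=\pi_F$, the filters in (ii) and (iii) satisfy $e_t=e_t^*+O(t^{k+1})$, whereas $e_t\ge e_t^*+ct^k$ at the initial points in (i).

\emph{Proof.} The last sentence follows from (i)--(iii) and (\ref{excess}).

\emph{Step 1: the lower bound.} Take a filter of order $k$ and fix $\theta\in O$. Let $\mathcal{T}_j\subset\mathbb{R}^p$ be spanned by the vectors $\partial\iota/\partial\theta_i$ and by the $F_P(\iota(\theta))$ with $P\in\fL_1\cup\dots\cup\fL_j$. Define a linear map on $\mathbb{R}^p$ by
\[
\Omega_lv=\big(d(F_\alpha\phi)_{\iota(\theta)}\,v\big)_{|\alpha|\le l}.
\]
Let $j+l\le k$. Differentiating (\ref{match}) in $\theta_i$ gives $\Omega_l\,\partial\iota/\partial\theta_i=u_i^l$. Applying (\ref{match}) to the words of $P\alpha$ gives $\Omega_lF_P=u_P^l$ for the $P$ above. Hence
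\begin{equation}\label{factor}
\Omega_l\mathcal{T}_j=\cU_{j,l}\qquad(j+l\le k).
\end{equation}
So $\Omega_{k-j}$ induces a surjection from $\mathcal{T}_j/\mathcal{T}_{j-1}$ onto $\cU_{j,k-j}/\cU_{j-1,k-j}$. Also $\dim\mathcal{T}_0=m$, because $\phi\circ\iota$ is the identity. Summing dimensions gives $p\ge m+q_k(\theta)$. The rest of (i) follows by applying this to small neighbourhoods of $\theta$ and using Corollary 3.1.

\emph{Step 2: choice of the auxiliary variables.} We choose linearly independent elements $P_\nu\in\fL_{w_\nu}$, $m<\nu\le p$, with $1\le w_\nu\le k-1$. We put $u_\nu^l=u_{P_\nu}^l$ for $\nu>m$ and $w_\nu=0$ for $\nu\le m$. The choice must ensure that, on an open set $O$,
\begin{equation}\label{span}
u_P^{k-j}=\sum_{\nu:\,w_\nu\le j}\lambda_\nu(P)\,u_\nu^{k-j}\qquad(P\in\fL_j,\ 1\le j\le k),
\end{equation}
where the $\lambda_\nu(P)$ are smooth functions of $\theta$.

For $j=k$ this is automatic, since $u_1^0,\dots,u_m^0$ are the unit vectors of $\mathbb{R}^m$. For (iii), it therefore suffices to take bases of $\fL_1,\dots,\fL_{k-1}$ and $O=\Theta$.

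For (ii) and each $j<k$, take elements of $\fL_j$ whose vectors $u_P^{k-j}(\theta_*)$ form a basis of $\cU_{j,k-j}(\theta_*)$ modulo $\cU_{j-1,k-j}(\theta_*)$. This gives $p=m+q_k(\theta_*)$. Deleting the components of weight $k-j+1$ maps $\cU_{j-1,k-j+1}$ onto $\cU_{j-1,k-j}$. By induction on $j$, the $u_\nu^{k-j}(\theta_*)$ with $w_\nu\le j$ therefore span $\cU_{j,k-j}(\theta_*)$. A basis selected from them remains a basis near $\theta_*$ by regularity, and Cramer's rule gives (\ref{span}).

In both cases we define the $\lambda_\nu$ on a basis of $\fL_j$ that contains the chosen elements of weight $j$, and extend linearly. We may and do take $\lambda_\nu(P_{\nu'})=\delta_{\nu\nu'}$.

\emph{Step 3: the filter.} Write $\xi=(\theta,\xi_{m+1},\dots,\xi_p)$ and let $z$ be an indeterminate. For $P\in\fL_j$, let $\Lambda(P)$ be the row vector with entries $z^{j-w_\nu}\lambda_\nu(P)$ for $w_\nu\le j$ and zero otherwise. Put $\Lambda=0$ on $\fL_j$ for $j>k$, and extend $\Lambda$ linearly. Let $W$ be the $p\times p$ matrix whose first $m$ rows are those of the identity and whose other rows are
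\[
W_\nu=\Lambda\big(e^{\xi_p\ad P_p}\cdots e^{\xi_{\nu+1}\ad P_{\nu+1}}P_\nu\big).
\]
For each letter $a$, define the row vectors
\begin{equation}\label{design}
B_a=\Lambda\big(e^{\xi_p\ad P_p}\cdots e^{\xi_{m+1}\ad P_{m+1}}a\big),\qquad F_a=B_a\sum_{N=0}^{2k-1}(I-W)^N .
\end{equation}
Their entries are polynomials in $z,\xi_{m+1},\dots,\xi_p$ with coefficients smooth in $\theta$. We regard $F_a$ as the vector field $\sum_\nu F_{a\nu}\,\partial/\partial\xi_\nu$.

Give $z$ degree $1$, give $\xi_\nu$ degree $-w_\nu$, and give functions of $\theta$ degree $0$. Then $W_{\nu\nu'}$ is homogeneous of degree $w_\nu-w_{\nu'}$, while $B_{a\nu}$ and $F_{a\nu}$ are homogeneous of degree $|a|-w_\nu$. Every monomial in $I-W$ contains an auxiliary variable. A monomial in $(I-W)^{2k}$ thus contains $z$ to a power at least $2k-(k-1)$. Consequently
\begin{equation}\label{inverse}
F_aW\equiv B_a\pmod{z^{k+1}}.
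\end{equation}

\emph{Step 4: the readout and the matching conditions.} Let $\mathcal{E}$ be the $\cR$-module of families $x=(x_\alpha)$, indexed by words, with $x_\alpha\in z^{|\alpha|}\cR^m$. Define shifts on $\mathcal{E}$ by $(S_\beta x)_\alpha=x_{\beta\alpha}$. Then $S_{\beta\beta'}=S_{\beta'}S_\beta$, so $[S_P,S_Q]=-S_{[P,Q]}$. Moreover $S_\beta=0$ for $|\beta|>k$. Put
\[
b(\theta)=\big(z^{|\alpha|}c_\alpha(\theta)\big)_\alpha,\qquad b_\nu=\partial b/\partial\theta_\nu\ \ (\nu\le m),\qquad b_\nu=S_{P_\nu}b\ \ (\nu>m).
\]
For $P\in\fL_j$ we have $S_Pb=\sum_\nu\Lambda(P)_\nu b_\nu$. Indeed, the components with $|\alpha|\le k-j$ agree by (\ref{span}), and the others vanish on both sides. Now set
\[
\Psi=e^{\xi_{m+1}S_{P_{m+1}}}\cdots e^{\xi_pS_{P_p}},\qquad x(\xi)=\Psi\,b(\theta).
\]
Since $e^{-sS_P}S_Qe^{sS_P}=S_{e^{s\ad P}Q}$, the definitions of $W$ and $B_a$ give
\[
\frac{\partial x}{\partial\xi_\nu}=\Psi\sum_{\nu'}W_{\nu\nu'}b_{\nu'},\qquad S_ax=\Psi\sum_{\nu'}B_{a\nu'}b_{\nu'} .
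\]
By (\ref{inverse}) it follows that $F_ax=S_ax$, which means $F_ax_\alpha=x_{a\alpha}$ for every word $\alpha$.

Let $\phi$ be the polynomial of degree at most $k$ in $z$ that represents $x_\emptyset$. Induction on the length of $\alpha$ gives $F_\alpha\phi\equiv x_\alpha$. At $\xi=(\theta,0)$ this reads
\begin{equation}\label{congr}
F_\alpha\phi(\theta,0)\equiv z^{|\alpha|}c_\alpha(\theta)\pmod{z^{k+1}}.
\end{equation}
The function $\phi$ is homogeneous of degree $0$, and $F_a$ raises degrees by $|a|$. The left side of (\ref{congr}) is therefore $z^{|\alpha|}$ times a function of $\theta$. So (\ref{congr}) is an equality of polynomials when $|\alpha|\le k$.

Finally put $z=1$ and $\iota(\theta)=(\theta,0)$, and restrict to the open set on which $\phi\in\Theta$. Then (\ref{match}) holds on $O$, and Corollary 3.1 gives (ii) and (iii). \done

\textbf{Remark 4.1.} For $k=1$ we have $q_1=0$, and (\ref{design}) gives $F_1=c_1=dh(L\bar\rho_\theta+\bar\rho_\theta L^\dagger)$. This is the diffusion coefficient in Theorem 4.1 of \cite{Gao2020}, with $d\pi$ as the projection. For $k=1,\dots,8$, part (iii) uses $0,1,2,3,4,6,8,12$ auxiliary variables, whatever $n$ and $m$ are. The proof does not use the linearity of (\ref{filter}), so it applies to any smooth finite-dimensional SDE driven by one Wiener process.

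At order two there is a simple explicit filter. Put $g=c_1$ and $\chi=c_{11}-(g\cdot\nabla)g$.

\textbf{Corollary 4.1.} Every filter of dimension $m$ and order one on $O$ satisfies
\begin{equation}\label{barrier}
\liminf_{t\to0}t^{-2}\Delta_t(\theta)\ge\tfrac12\Big\|\sum_i\chi_i(\theta)\bar\partial_i\Big\|_F^2\qquad(\theta\in O).
\end{equation}
The following It\^o system of $m+1$ equations, with estimate $\bar\rho_{\theta_t}$, has $\Delta_t=O(t^3)$ at every point of $\Theta$:
\begin{equation}\label{two}
d\theta_t=\big(c_0+\tfrac12c_{11}\big)(\theta_t)\,dt+\big(g(\theta_t)+\zeta_t\chi(\theta_t)\big)\,dY_t,\qquad d\zeta_t=dY_t,\quad\zeta_0=0 .
\end{equation}

\emph{Proof.} If $p=m$, we can use $\phi$ as a local coordinate, and order one forces $F_1=g$. The terms of weight two in the expansion of $h-\phi$ at time one are $(c_0-F_0)+\chi Y_1^2/2$, and those of lower weight vanish. The difference $\pi(\rho)-\bar\rho_{\phi(\xi)}$ is a smooth matrix function times $h-\phi$, and at the initial point that matrix has columns $\bar\partial_i$. Since $Y_1^2/2$ has variance $1/2$, Theorem 3.1(i) gives (\ref{barrier}).

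For (\ref{two}) we have $\phi=\theta$. At $\zeta=0$ we find $F_1\phi=g$ and $F_{11}\phi=(g\cdot\nabla)g+\chi=c_{11}$. The Stratonovich drift there is $F_0\phi=c_0+\frac12c_{11}-\frac12F_{11}\phi=c_0$. This is (\ref{match}) with $k=2$. \done

\textbf{Remark 4.2.} Consider (\ref{two}) without the term $\zeta\chi$. For $\pi_F$ it is the It\^o-jet projection. For (\ref{expfam}) and $\pi_M$, It\^o's formula applied to $\Tr(\bar\rho_tA_j)$ identifies it with the It\^o equation in Remark 4.2 of \cite{Gao2020}. In the latter case the new term is
\[
\chi=R(\theta)^{-1}\big(\Tr(\varrho\,(A_jL+L^\dagger A_j))\big)_{j},\qquad \varrho=D_1\bar\rho_\theta-\sum_ig_i\bar\partial_i .
\]
This follows from $\chi=d(V_1h)\varrho$ and $dh\,\varrho=0$. Thus $\zeta$ records the motion that the projection discards and returns its effect to $\theta$.

The next result shows that (\ref{qk}) grows much more slowly than the count in part (iii).

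\textbf{Corollary 4.2.} There are absolute constants $c,C>0$ with the following property. If $mk\le\omega^k$, then
\[
m+q_k(\theta)\le C\sqrt{m\omega^k/k}
\]
for all $n,H,L,\mathbb{S},\pi$ and $\theta$. For each such $m$ and $k$, there are a system, an $m$-dimensional submanifold and a point near which every filter of order $k$ for $\pi_F$ has dimension at least $c\sqrt{m\omega^k/k}$.

\emph{Proof.} The number $f_l$ of words of weight $l$ has generating function $(1-x-x^2)^{-1}$, so $f_l\asymp\omega^l$. The Poincar\'e--Birkhoff--Witt theorem gives $\prod_j(1-x^j)^{\ell_j}=1-x-x^2$. Taking logarithms yields $\sum_{d|j}d\ell_d=\omega^j+(-\omega)^{-j}$. Since $\ell_j\ge1$, it follows that $\ell_j\asymp\omega^j/j$.

Put $N=\sqrt{m\omega^k/k}$ and $J=\lceil\frac12\log_\omega(mk\omega^k)\rceil$. Then $k/2\le J\le k$, $m\le N$ and $\ell_J\asymp mf_{k-J}\asymp N$. The $j$th term of (\ref{qk}) is at most $\ell_j$, and also at most $m(f_0+\dots+f_{k-j})$. Using the first bound for $j\le J$ and the second for $j>J$ proves the upper estimate.

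For the lower estimate, take a Hilbert space with orthonormal basis $\{v_\alpha:|\alpha|\le k\}$. Its dimension satisfies $n\ge\omega^k\ge m$. Let $T_av_\alpha=v_{\alpha a}$, read as zero if $|\alpha a|>k$. Choose $L=T_1-T_1^\dagger$ and $H=\ii(T_0-T_0^\dagger)$, so that $D_a\rho=[T_a-T_a^\dagger,\rho]$. Put
\[
\rho_*=(I+v_\emptyset v_\emptyset^\dagger)/(n+1),\qquad \rho^\alpha=D_{\alpha_l}\cdots D_{\alpha_1}\rho_* .
\]
If $\alpha\ne\emptyset$ and $\beta$ has at least as many letters as $\alpha$, expansion of the commutators gives $v_\beta^\dagger\rho^\alpha v_\emptyset=\delta_{\alpha\beta}/(n+1)$. So the $\rho^\alpha$ with $|\alpha|=k$ are linearly independent. We can therefore prescribe the vectors $c_\alpha=(\Tr(G_i\rho^\alpha))_{i\le m}$, $|\alpha|=k$, freely by a choice of $G_1,\dots,G_m\in\mathbb{A}$.

Distinct pairs $(\beta,\alpha)$ with $|\beta|=J$ and $|\alpha|=k-J$ give distinct words $\beta\alpha$. Hence we can arrange that the map $P\mapsto(c_{P\alpha})_{|\alpha|=k-J}$ on $\fL_J$ has rank $\min\{\ell_J,mf_{k-J}\}$. A small perturbation makes the $G_i$ independent, and we then orthonormalize them. Neither operation lowers this rank.

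Let $\bar\rho_\theta=\rho_*+\sum_i\theta_iG_i$ for small $\theta$. For $\pi_F$ we have $h_i(\rho)=\Tr(G_i(\rho-\rho_*))$, so the $c_\alpha$ above are the coefficients $c_\alpha(0)$. By (\ref{factor}), $p\ge r_{J,k-J}(0)\ge cN$. \done

We now pass from short times to an arbitrary finite horizon. Let $H$ and $L$ depend smoothly on $\eps\in[0,1]$, and write $D_a^\eps$ for the maps in (\ref{filter}). Nothing is assumed about the system at $\eps=0$. Fix the initial state $\rho_0$ and a linear map $\cC:\mathbb{A}\to\mathbb{R}^d$. Taking $\cC$ injective asks for the whole state. Taking $\cC\rho=(\Tr(\rho A_j))_j$ asks for the moments that determine $\pi_M(\bar\rho_t)$ on (\ref{expfam}).

A \emph{family of dimension $p$} assigns to each small $\eps>0$ a $p$-dimensional manifold, a starting point, smooth vector fields $F_0^\eps,F_1^\eps$, and a smooth readout $\phi^\eps$ with values in $\mathbb{R}^d$. Its state solves the SDE in (\ref{reduced}). Its output is $\hat y_t=\phi^\eps(\xi_t)$ during the lifetime of the solution and zero afterwards. The family is \emph{admissible} if, in some charts centred at the starting points, $F_0^\eps,F_1^\eps,\phi^\eps$ and each of their derivatives are bounded on the closed unit ball uniformly in $\eps$.

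\emph{Problem 4.2:} Given $k\ge0$, find an admissible family of least dimension that computes $\cC\bar\rho_t$ on $[0,T]$ with mean square error $O(\eps^{2k+2})$.

Let $X_a$ be the Taylor polynomial of $D_a^\eps$ at $\eps=0$, of degree $k$, with $z$ in place of $\eps$. It acts on $\tilde\cM=\mathbb{A}\otimes\cR$. Put $X_\alpha=X_{\alpha_l}\cdots X_{\alpha_1}$ and
\[
\cM=\tilde\cM\big/\{x:\cC X_\alpha x=0\text{ for all words }\alpha\}.
\]
The maps $X_a$ and $\cC$ descend to $\cM$. Let $x_0$ be the class of $\rho_0$, and let $\fg$ be the $\cR$-span of $X_0,X_1$ and their iterated commutators, acting on $\cM$. Define
\begin{equation}\label{mu}
\mu_k=\dim(\fg x_0)-\dim(z\fg x_0).
\end{equation}

\textbf{Theorem 4.2.} In this setting, the following statements hold for every $k\ge0$.
\begin{enumerate}[(i)]
\item There is an admissible family of dimension $\mu_k$ such that, for every $T<\infty$ and all small $\eps$,
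\[
\E\sup_{t\le T}|\hat y_t-\cC\bar\rho_t|^2\le C\eps^{2k+2}.
\]
\item Every admissible family of dimension less than $\mu_k$ satisfies, for all $T,\eta>0$ and all small $\eps$,
\[
\sup_{t\le T}\E|\hat y_t-\cC\bar\rho_t|^2\ge c\,\eps^{2k+\eta}.
\]
\end{enumerate}
The constants may depend on all the data other than $\eps$.

\emph{Proof.} Let $G$ be the connected Lie group of operators on $\cM$ with Lie algebra $\fg$. Give the orbit $\mathcal{O}=Gx_0$ its manifold structure as a homogeneous space, so that its tangent space at $x$ is $\fg x$. The space $\fu=z\fg$ is an ideal, and a product of $k+1$ of its elements vanishes. Hence $U=\exp\fu$ is a normal subgroup of $G$. Fix inner products on $\cM$ and $\fg$.

\emph{Step 1: a submanifold that meets each $U$-orbit once.} Let $\cM_j$ be the orthogonal complement of $z^{j+1}\cM$ in $z^j\cM$, and let $x^{(j)}$ be the component of $x$ in $\cM_j$. An element $\gamma\in G$ acts on $\cM_j$ by $\gamma_jv=(\gamma v)^{(j)}$, and $U$ acts trivially. For $1\le j\le k$, put
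\[
\cV_j(x)=\{v^{(j)}:v\in\fu x\cap z^j\cM\}.
\]
Then $\cV_j(\gamma x)=\gamma_j\cV_j(x)$. So $\cV_j$ has constant dimension on $\mathcal{O}$ and is constant on $U$-orbits. Let $Q_j(x)$ be the orthogonal projector onto $\cV_j(x)$, and define
\[
\cN=\{x\in\mathcal{O}:Q_j(x)(x-x_0)=0\text{ for }1\le j\le k\}.
\]
We use the following fact, which holds because $\fu$ maps $z^j\cM$ into $z^{j+1}\cM$:
\begin{equation}\label{unip}
Z\in\fu,\quad Zx\in z^j\cM\quad\Longrightarrow\quad e^Zx-x\equiv Zx\pmod{z^{j+1}\cM}.
\end{equation}

Starting from $x\in\mathcal{O}$, for $j=1,\dots,k$ in turn, replace $x$ by $e^{Z_j}x$. Here $Z_j\in\fu$ is the least norm solution of
\begin{equation}\label{normal}
Z_jx\equiv-Q_j(x)(x-x_0)\pmod{z^{j+1}\cM},
\end{equation}
which is solvable by the definition of $\cV_j$. By (\ref{unip}), the $j$th replacement enforces the $j$th condition for $\cN$ and preserves the earlier ones. Call the final point $\Sigma(x)\in\cN$. The linear systems (\ref{normal}) have constant rank on $\mathcal{O}$, so the $Z_j$ and $\Sigma$ are smooth. On $\cN$ all the $Z_j$ vanish.

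Suppose that $x$ and $e^Zx$ both lie in $\cN$, with $Z\in\fu$ and $Zx\ne0$. Take the largest $j$ with $Zx\in z^j\cM$. By (\ref{unip}), $(e^Zx-x)^{(j)}$ is a nonzero vector of $\cV_j(x)$. It is also orthogonal to $\cV_j(x)$, a contradiction. Hence each $U$-orbit meets $\cN$ exactly once, and $\Sigma(ux)=\Sigma(x)$ for $u\in U$.

The image of a smooth idempotent map of a connected manifold is a submanifold, whose tangent spaces are the images of the differential (\cite{Kolar1993}, Section 1). Thus $\cN$ is a submanifold, and $\Pi_x=d\Sigma_x$ projects $\fg x$ onto its tangent space at $x\in\cN$. Invariance under $U$ gives $\Pi_x(\fu x)=0$. Since the $Z_j$ vanish at $x$, we also have $v-\Pi_xv\in\fu x$ for all $v\in\fg x$. Therefore $\ker\Pi_x=\fu x$ and $\dim\cN=\mu_k$.

\emph{Step 2: the filter.} For $x\in\cN$ and $Z\in\fg$, let $\Gamma_x(Z)$ be the least norm element $Z'\in\fg$ with $zZ'x=Zx-\Pi_x(Zx)$. Define tangent vector fields on $\cN$ by $v_{a,i}(x)=\Pi_x(\Gamma_x^i(X_a)x)$. Iterating the definition of $\Gamma_x$ and using $z^{k+1}=0$ gives
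\begin{equation}\label{expand}
X_ax=\sum_{i=0}^kz^iv_{a,i}(x).
\end{equation}
Let $J_\eps$ evaluate a polynomial of degree at most $k$ at $z=\eps$. The filter starts at $x_0$ and is given by
\begin{equation}\label{global}
F_a^\eps=\sum_{i=0}^k\eps^iv_{a,i},\qquad\phi^\eps(x)=J_\eps\cC x\qquad\text{on }\{x\in\cN:\|x\|<1/\eps\}.
\end{equation}
It is admissible, because in a fixed chart at $x_0$ its coefficients are polynomial in $\eps$.

\emph{Step 3: the error.} Lemma A.1 in the Appendix provides stopping times $\tau_\eps$, up to which the filter exists, with two properties. First, $\mathbb{P}(\tau_\eps\le T)=O(\eps^N)$ for every $N$. Second, the suprema of $\|v_{a,i}(\xi_t)\|$ and $\|F_1^\eps v_{a,i}(\xi_t)\|$ over $[0,T\wedge\tau_\eps]$ are bounded in $L^2$ uniformly in $\eps$.

Lift $v_{a,i}$ to $\tilde v_{a,i}\in\tilde\cM$ by a fixed real linear right inverse of the quotient map. Up to $\tau_\eps$, solve
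\[
d\tilde\xi=\sum_a(X_a\tilde\xi+\beta_a)\circ dY^a,\qquad\tilde\xi_0=\rho_0,\qquad\beta_a=\sum_i(\eps^i-z^i)\tilde v_{a,i}(\xi).
\]
By (\ref{expand}), the class of $\beta_a$ in $\cM$ is $F_a^\eps(\xi)-X_a\xi$. So the class of $\tilde\xi$ minus $\xi$ solves a homogeneous linear SDE from zero, and vanishes. Thus $\hat y_t=\cC J_\eps\tilde\xi_t$. The difference $y=J_\eps\tilde\xi-\bar\rho$ satisfies $y_0=0$ and
\begin{equation}\label{err}
dy=\sum_a(D_a^\eps y+\sigma_a)\circ dY^a,\qquad\sigma_a=(J_\eps X_a-D_a^\eps J_\eps)\tilde\xi+J_\eps\beta_a .
\end{equation}

The operators $J_\eps X_a-D_a^\eps J_\eps$ and $J_\eps(\eps^i-z^i)$ have norm $O(\eps^{k+1})$. In It\^o form, the forcing terms of the equation for $\tilde\xi$ involve only $v_{a,i}$ and $F_1^\eps v_{1,i}$. The inequalities of Doob and Gronwall therefore bound $\sup_{t\le T\wedge\tau_\eps}\|\tilde\xi_t\|$ in $L^2$. Hence $\sigma_0$, $\sigma_1$ and the diffusion coefficient of $\sigma_1$ are $O(\eps^{k+1})$ in the same sense. Applying the two inequalities to the It\^o form of (\ref{err}) gives
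\[
\E\sup_{t\le T\wedge\tau_\eps}\|y_t\|_F^2\le C\eps^{2k+2}.
\]
Finally, $|\hat y_t|\le C/\eps$ at all times, and $\sup_{t\le T}\|\bar\rho_t\|_F$ has a uniformly bounded fourth moment. So the event $\{\tau_\eps\le T\}$ contributes $O(\eps^N)$ for every $N$. This proves (i).

\emph{Step 4: the lower bound.} Write $\mu=\mu_k$. Choose iterated commutators $P_1,\dots,P_\mu$ such that the $X_{P_i}x_0$ give a basis of $\fg x_0/z\fg x_0$. Since $z$ is nilpotent, they generate $\fg x_0$ over $\cR$, and no smaller set does. Choose a finite set of words such that $x\mapsto(\cC X_\alpha x)_\alpha$ is injective on $\cM$. Let $M(\eps)$ be the matrix with $\mu$ columns whose blocks are $V_{P_i\alpha}\cC(\rho_0)$, computed for the system with parameter $\eps$.

The Taylor polynomial of $M$ has blocks $\cC X_\alpha X_{P_i}x_0$. Its column module thus needs $\mu$ generators. So its Smith normal form over $\cR$ has $\mu$ nonzero diagonal entries $z^{s_i}$, with $s_i\le k$. Consequently
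\[
M(\eps)=M_1(\eps)\Diag(\eps^{s_1},\dots,\eps^{s_\mu})M_2(\eps)+O(\eps^{k+1}),
\]
where the diagonal factor is rectangular and the polynomial matrices $M_1,M_2$ are invertible at $0$. The $\mu$th singular value of $M(\eps)$ is therefore at least $c\eps^k$.

For a family of dimension $p<\mu$, the corresponding matrix has blocks $d(F_\alpha^\eps\phi^\eps)F^\eps_{P_i}$, evaluated at the starting point. It has rank at most $p$, so it is at distance at least $c\eps^k$ from $M(\eps)$. Consider $\psi=\cC\rho-\phi^\eps(\xi)$ along the joint process. We have shown that $|\psi_\beta|\ge c\eps^k$ for some word with $|\beta|\le w$, where $w\ge1$ does not depend on $\eps$. By admissibility, Theorem 3.1(ii) holds with a constant independent of $\eps$. With $s=\eps^{\eta/w}$ and $r\ge w$, it gives
\[
\sup_{t\le T}\big(\E|\hat y_t-\cC\bar\rho_t|^2\big)^{1/2}\ge c\,\eps^{k+\eta/2}-\eps^{(r+1)\eta/(2w)}
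\]
for small $\eps$. Taking $r$ large proves (ii). \done

\textbf{Remark 4.3.} The Taylor coefficients in $\eps$ of the state, taken in $\cM$, move on $\mathcal{O}$, which has dimension $\dim(\fg x_0)$. Replacing $z$ by $\eps$ in (\ref{expand}) removes $\dim(z\fg x_0)$ of these variables without loss of order. Theorem 4.2 also gives the best exponent for a fixed budget $p$. If $\kappa=\min\{k:\mu_k>p\}$ is finite, then at most $p$ equations attain the mean square error $O(\eps^{2\kappa})$, and no admissible family of dimension at most $p$ attains a larger exponent.

\textbf{Remark 4.4.} When $\cC$ is the identity of $\mathbb{A}$, the output of (\ref{global}) need not be positive semidefinite. Replacing it by its positive part $\hat\rho_t$ does not increase the error. The physical law of the record has density $\Tr\bar\rho_t$, and in the trace norm
\[
\Tr(\bar\rho_t)\,\big\|\bar\rho_t/\Tr\bar\rho_t-\hat\rho_t/\Tr\hat\rho_t\big\|_1\le2\|\bar\rho_t-\hat\rho_t\|_1 ,
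\]
with any state in place of the second quotient if $\hat\rho_t=0$. So the normalized estimate has mean trace norm error $O(\eps^{k+1})$ on $[0,T]$ under the physical law.

\section{Comparison Study}

The example simulated in \cite{Gao2020} can be worked out by hand. It has levels $0,\dots,3$ and
\[
H=0,\qquad L=\Diag(1,-1,1,-1)+\eps\kb30,\qquad\rho_0=\tfrac18\Diag(1,1,3,3),
\]
with $\eps=0.3$. The submanifold consists of the positive definite diagonal matrices, so $m=4$. Both $\pi_F$ and $\pi_M$ delete the off-diagonal entries.

From a diagonal initial state, the entries $\bar\rho_{11}$ and $\bar\rho_{22}$ are multiplied by $e^{-2Y_t-2t}$ and $e^{2Y_t-2t}$, respectively. The only other nonzero entries are $u=\bar\rho_{00}$, $v=\bar\rho_{03}=\bar\rho_{30}$ and $w=\bar\rho_{33}$, which solve
\begin{equation}\label{example}
\begin{aligned}
du&=\big(\eps v-(2+\eps^2)u\big)dt+2u\circ dY,\\
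dv&=\big(\tfrac\eps2(u+w)-(2+\tfrac{\eps^2}2)v\big)dt+\eps u\circ dY,\\
dw&=(\eps v-2w)\,dt+2(\eps v-w)\circ dY.
\end{aligned}
\end{equation}

First consider short times, with $\eps\neq0$ fixed and the initial state ranging over an open part of $\mathbb{S}$. Using the diagonal entries as coordinates, (\ref{example}) gives $\sum_i\chi_i\bar\partial_i=2\eps^2u\kb33$. By (\ref{barrier}), every four-dimensional filter of order one near $\rho_0$ has $\liminf t^{-2}\Delta_t\ge\eps^4/32$ at $\rho_0$. This covers the filters of \cite{Gao2019} and \cite{Gao2020} and the It\^o-jet projection. The five equations (\ref{two}) give $O(t^3)$. Since the five entries above form a closed system, five equations are necessary and sufficient here for every order $k\ge2$.

Next consider a finite horizon, the single initial state $\rho_0$, and $\cC$ equal to the identity. Put $Z_1=[L,K]$, $Z_2=[L,Z_1]$ and $Z_3=[Z_1,Z_2]$. Their leading terms are
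\[
\eps\big(\kb03-\kb30\big),\qquad2\eps\big(\kb03+\kb30\big),\qquad4\eps^2\big(\kb00-\kb33\big).
\]
For $Z=K,L,Z_2,Z_3$, the matrices $Z\rho_0+\rho_0Z^\dagger$ vanish to orders $0,0,1,2$ in $\eps$, and their leading coefficients are linearly independent. A submodule of an $\cR$-module needs no more generators than the module. Hence $\mu_0\ge2$, $\mu_1\ge3$ and $\mu_k\ge4$ for $k\ge2$. The following filters show, by Theorem 4.2(ii), that these are equalities.
\begin{itemize}
\item The two variables $t,Y_t$ give $u^0=\frac18e^{2Y_t-2t}$, $w^0=\frac38e^{-2Y_t-2t}$ and $v=0$. The mean square error is $O(\eps^2)$.
\item A third variable, with $dv^1=(\frac12(u^0+w^0)-2v^1)dt+u^0\circ dY$ and $v^1_0=0$, gives the estimate $\eps v^1$ of $v$. The mean square error is $O(\eps^4)$.
\item The four variables $t,Y_t,u,v$ are exact, because (\ref{example}) implies $uw-v^2=\frac3{64}e^{-(4+\eps^2)t}$.
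\end{itemize}
Any diagonal estimate, including the four-dimensional one of \cite{Gao2020}, has error at least $2\E v_t^2$. For $t>0$ this is of exact order $\eps^2$.

\section{Conclusions}

Auxiliary variables let a projection filter match the best estimator on its submanifold to any order in time, and (\ref{qk}) counts exactly how many are needed near a regular initial state. For a small parameter and a fixed initial state, (\ref{mu}) gives the corresponding count for admissible filters on any finite horizon. Three questions are left open: i) the minimal dimension near a point that is not regular; ii) the dependence of the constants on $k$ and $T$; and iii) the arithmetic cost of evaluating the coefficients, which the number of equations does not measure.

\section*{Appendix}

\textbf{Proof of Theorem 3.1.}

\emph{Step 1: the expansion.} Multiply $F_0,F_1,\psi$ by a cutoff that is supported in the ball and equals one on the ball of half the radius. The Stratonovich--Taylor formula (\cite{Kloeden1999}, Chapter 5) writes the modified $\psi(\xi_t)$ as $\sum_{|\alpha|\le r}\psi_\alpha I_\alpha(t)$ plus finitely many iterated Stratonovich integrals of weight $r+1$ or $r+2$. Their integrands are smooth compactly supported functions of $\xi$. Each is a finite combination of iterated It\^o integrals of weight at least $r+1$ with bounded integrands, and so has $L^2$ norm $O(t^{(r+1)/2})$.

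The modified variable and $\psi(\xi_t)1_{t<\tau}$ are bounded, and they agree until the smaller ball is left. By the Burkholder--Davis--Gundy inequality, this happens before time $t$ with probability $O(t^N)$ for every $N$. Hence
\begin{equation}\label{taylor}
\Big\|\psi(\xi_t)1_{t<\tau}-\sum_{|\alpha|\le r}\psi_\alpha I_\alpha(t)\Big\|_{L^2}\le Ct^{(r+1)/2}\qquad(t\le1),
\end{equation}
with $C$ as in the statement.

\emph{Step 2: the processes $I_\alpha$ are linearly independent.} Suppose that a finite combination vanishes on $[0,1]$. Its constant term is zero. Grouping the other words by their last letter gives $\int y_0\,dt+\int y_1\circ dY=0$, where $y_0,y_1$ are combinations of shorter words. The quadratic variation shows that $y_1=0$, and then $y_0=0$. Induction on the maximal length proves the claim.

\emph{Step 3: scaling.} The processes $I_\alpha(s\,\cdot)$ have the same joint law as $s^{|\alpha|/2}I_\alpha(\cdot)$. By Step 2, a nonzero combination of words of one weight therefore cannot vanish almost surely at time one. Together with (\ref{taylor}), this gives (i).

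By Step 2 again, the quadratic form $\int_0^1\E|\sum_{|\alpha|\le r}a_\alpha I_\alpha(t)|^2dt$ is positive definite. At $a_\alpha=s^{|\alpha|/2}\psi_\alpha$ it equals $s^{-1}\int_0^s\E|\sum_{|\alpha|\le r}\psi_\alpha I_\alpha(t)|^2dt$. By (\ref{taylor}), this is at most $(\sup_{t\le s}\delta(t)+Cs^{(r+1)/2})^2$, which gives (ii). \done

\textbf{Lemma A.1.} For the filter (\ref{global}) and small $\eps$, there are stopping times $\tau_\eps$, up to which the solution exists, such that for all $T$ and $N$
\[
\mathbb{P}(\tau_\eps\le T)=O(\eps^N),\qquad\E\sup_{t\le T\wedge\tau_\eps}\big(\|v_{a,i}(\xi_t)\|^2+\|F_1^\eps v_{a,i}(\xi_t)\|^2\big)=O(1).
\]

\emph{Proof.} We lift the filter to $G$, where its coefficients have polynomial growth.

\emph{Step 1: the lift.} Let $y\in\mathcal{O}$ and $x=\Sigma(y)$, so that $y=ux$ for some $u\in U$. For $Z\in\fg$ we have $u^{-1}Zu-Z\in\fu$. Since $\Sigma\circ u=\Sigma$,
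\begin{equation}\label{lift}
d\Sigma_y(Zy)=\Pi_x(u^{-1}Zux)=\Pi_x(Zx).
\end{equation}
Put $x(\gamma)=\Sigma(\gamma x_0)$ and $Z_a^\eps(\gamma)=\sum_{i=0}^k\eps^i\Gamma^i_{x(\gamma)}(X_a)$, and solve in $G$
\begin{equation}\label{group}
d\gamma=\sum_aZ_a^\eps(\gamma)\gamma\circ dY^a,\qquad\gamma_0=I.
\end{equation}
By (\ref{lift}), $x(\gamma_t)$ solves the filter equation for as long as its norm stays below $1/\eps$.

\emph{Step 2: growth.} Put $\langle\gamma\rangle=1+\|\gamma\|+\|\gamma^{-1}\|$. Call a smooth function on $G$ \emph{tempered} if it, and each of its iterated derivatives along the fields $\gamma\mapsto Z\gamma$, is bounded by a constant times a power of $\langle\gamma\rangle$. The functions $\gamma^{\pm1}$ are tempered, and so are sums and products of tempered functions.

Suppose that $B=B_1B_0B_2$, where $B_0$ is constant and $B_1^{\pm1},B_2^{\pm1}$ are tempered. Then the Moore--Penrose inverse $B^+$ is tempered. Indeed,
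\[
B^+=(B^+B)B_2^{-1}B_0^+B_1^{-1}(BB^+),
\]
and the outer factors are orthogonal projectors, which bounds $B^+$. The rank is constant, so its derivatives are bounded inductively by the formula of \cite{Golub1973},
\[
dB^+=-B^+(dB)B^++B^+B^{+T}(dB)^T(I-BB^+)+(I-B^+B)(dB)^TB^{+T}B^+ .
\]

Let $\gamma'$ be a $G$-valued function of $\gamma$ such that $\gamma'$ and its inverse are tempered, and let $x=\gamma'x_0$. The map $Z\mapsto Zx\bmod z^{j+1}\cM$ on $\fu$ and the map $Z\mapsto zZx$ on $\fg$ both have the form $\gamma'\circ B_0\circ\mathrm{Ad}_{\gamma'}^{-1}$. Also $Q_j(x)$ is $BB^+$ on $\cM_j$, with $B=\gamma'_jQ_j(x_0)$, and is zero on $\cM_j^\perp$. Finally, $e^{\pm Z}$ is a polynomial in $Z\in\fu$.

Following the $k$ replacements (\ref{normal}), we find that $x(\gamma)=\gamma'x_0$ for a function $\gamma'$ of this kind. By (\ref{lift}), $\Pi_{x(\gamma)}(Zx(\gamma))$ is the derivative of $x(\gamma)$ along $Z\gamma$, so it is tempered. It follows that $\Gamma_{x(\gamma)}$ and $v_{a,i}(x(\gamma))$ are tempered.

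\emph{Step 3: moments.} The difference $Z_a^\eps-X_a$ is a polynomial in $\eps$ with tempered coefficients and no constant term. So the It\^o coefficients of $\int\sum_aZ_a^\eps\circ dY^a$ are bounded by $C(1+\eps\langle\gamma\rangle^{N_0})$ for some $N_0\ge1$. Enlarge $N_0$ so that also $\|x(\gamma)\|\le C\langle\gamma\rangle^{N_0}$.

Let $\tau_\eps$ be the first time at which $\langle\gamma_t\rangle\ge\eps^{-1/(2N_0)}$. Up to that time these coefficients are bounded uniformly in $\eps$, and $\|x(\gamma_t)\|<1/\eps$ for small $\eps$. The stochastic exponential of a continuous $\fg$-valued semimartingale does not explode in $G$ \cite{Hakim1986}. So (\ref{group}), and with it the filter, exists up to $\tau_\eps$.

On $[0,T\wedge\tau_\eps]$, both $\gamma$ and $\gamma^{-1}$ solve linear It\^o equations with uniformly bounded coefficients. Every moment of $\sup_{t\le T\wedge\tau_\eps}\langle\gamma_t\rangle$ is therefore bounded uniformly in $\eps$. Markov's inequality gives the first assertion. The second follows from Step 2, since $F_1^\eps v_{a,i}$ at $x(\gamma)$ is the derivative of $v_{a,i}(x(\gamma))$ along $Z_1^\eps(\gamma)\gamma$. \done

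\end{document}
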